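# Exact Moment Conditions for Smoothness-Free Guarantees in Score-Driven Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit score-driven filter has a bounded root mean squared error (RMSE) if the postulated log density is strongly concave and both the score and the parameter increments have bounded second moments. The score need not be Lipschitz continuous. We determine how much of this guarantee survives when a filter accesses each observation only through a fixed number of evaluations of the log likelihood and its derivatives. Under second moments alone, no such filter has a guarantee, even for a scalar random walk. For a scalar parameter, we give necessary and sufficient moment conditions for two classes of filters. Deterministic explicit filters, which evaluate once at their previous estimate, can guarantee a bounded RMSE under a moment of order $x^2(\log x)^b$ if and only if $b>2$. When the evaluation points are free, the same holds with $x^2(\log\log x)^b$, whatever their fixed number. In two or more dimensions, even bounded increments do not suffice. For a scalar parameter with second moments and condition number $\kappa\to\infty$, the minimax RMSE has order $\log\kappa$ in the first class and $\log\log\kappa$ in the second.

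**Keywords:** Explicit and implicit-gradient methods; Lower bounds; Moment conditions; Misspecification

## 1 Introduction

Score-driven filters track a time-varying parameter using the gradient of a postulated log density (Creal et al., 2013; Harvey, 2013). Explicit score-driven (ESD) filters evaluate this gradient at the prediction. Implicit score-driven (ISD) filters evaluate it at the update, and so must solve an equation in each period (Lange et al., 2025).

Donker van Heel et al. (2024) bound the long-run RMSE of both filters for strongly concave log densities. Their bounds require only a second moment of the parameter increments. Their ISD bound, unlike their ESD bound, holds without $\beta$-smoothness, i.e. without a Lipschitz score. They argue that explicit filters need smoothness, but prove only its sufficiency. The revised version of their work supports necessity by simulation (Donker van Heel et al., 2026).

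This leaves two questions. Could a better explicit filter dispense with smoothness? And does the ISD guarantee survive when the implicit equation is solved by a fixed number of iterations? We answer both for filters that access the data only by evaluating the log likelihood and its derivatives.

Under second moments, both answers are negative. We construct a strongly concave model and a unit-variance random walk that the ISD filter tracks with bounded error. Every filter with a fixed number of evaluations per period has a mean squared error (MSE) that grows almost linearly in time (Proposition 1).

For a scalar parameter, slightly stronger moments restore a guarantee. Theorem 1 gives an exact series criterion for each class of filters, and Theorem 2 gives the cost of a finite condition number $\kappa$. The table summarizes the scalar case, with $\Delta$ denoting a parameter increment.

| Filter class | Moment giving a guarantee without smoothness | Minimax RMSE under second moments, $\kappa\to\infty$ |
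|---|---|---|
| Deterministic explicit | $\Delta^2(\log\lvert\Delta\rvert)^b$, iff $b>2$ | order $\log\kappa$ |
| Fixed number of evaluations | $\Delta^2(\log\log\lvert\Delta\rvert)^b$, iff $b>2$ | order $\log\log\kappa$ |
| Bounded expected number of evaluations | $\Delta^2$ | bounded |

In dimension two or higher, no moment condition helps a filter with a fixed number of evaluations. All proofs are in the Appendix.

## 2 Filters with a limited number of evaluations

### 2.1 Problem setting

The observation $y_t$ is drawn from an unknown conditional distribution. The researcher postulates a density $p(y|\theta)$ with $\theta\in\mathbb R^d$, and we write $\ell_t(\theta)=\log p(y_t|\theta)$. The target is the pseudo-true parameter $\theta_t^\star$, which minimizes the Kullback–Leibler divergence to the true conditional distribution. Its increments are $\Delta_t=\theta^\star_t-\theta^\star_{t-1}$. A filter reports $\theta_{t|t}$ in period $t$, starting from $\theta_{0|0}=\theta_0^\star=0$. Its loss is
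$$\mathrm{MSE}_t=\mathrm E\|\theta_{t|t}-\theta_t^\star\|^2,\qquad \mathrm{RMSE}_t=\sqrt{\mathrm{MSE}_t}.$$
Throughout, $c$ and $C$ are positive universal constants whose values may change between lines.

### 2.2 Filter specification

The ISD filter with identity prediction step and penalty $\gamma>0$ solves
$$\theta_{t|t}=\theta_{t-1|t-1}+\gamma^{-1}\nabla\ell_t(\theta_{t|t}).\tag{1}$$
We compare it with two classes of filters. An *evaluation* at $x$ returns $\ell_t(x)$ and all derivatives of $\ell_t$ that exist at $x$.

**Definition 1.** A *$k$-evaluation filter* makes at most $k$ adaptively chosen evaluations of $\ell_t$ in period $t$ and then reports $\theta_{t|t}$. It may know $p$, randomize and remember all earlier evaluations, but it has no other access to the data. An *explicit filter* is a deterministic 1-evaluation filter that evaluates at $\theta_{t-1|t-1}$.

Explicit filters include ESD filters with identity prediction and any Fisher scaling, as well as the one-step Newton version of (1). The $k$-evaluation class allows any prediction step. It includes truncated Newton and quasi-Newton solvers, line searches of bounded length, and bootstrap particle filters with $k$ particles. A filter that reads $y_t$ directly, for example to apply a closed-form solution, belongs to neither class.

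### 2.3 Two search filters

The following scalar filters attain the upper bounds in Theorem 1. Time is divided into *rounds* of three periods. In each round, the filter evaluates at one point three times and records the sign of the median score.

Given a unit $u>0$ and a center $m$, initially zero, a *search* has three steps.

1. Spend a round at $m$. Let $\chi\in\{-1,1\}$ be the recorded sign, with $\chi=1$ if the median is zero.
2. For an integer $a\ge0$, *test $a$* is a round at $m+\chi2^au$. It *succeeds* if $\chi$ times the median score is nonnegative. Find an $a$ such that test $a$ has failed and either $a=0$ or test $a-1$ has succeeded.
3. Move the center to $m+\chi2^{a-1}u$ if $a\ge1$, and keep it otherwise. Begin a new search.

The *doubling filter* tests $a=0,1,2,3,\dots$ until the first failure. It always reports its next evaluation point, so it is explicit.

The *fast filter* tests $a=0,1,2,4,8,\dots$ until the first failure. It then bisects between the last success and this failure until the two indices are adjacent. It reports its current center and is a 1-evaluation filter.

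### 2.4 Differences with the literature

**First**, tracking bounds in optimization typically assume smoothness, including those that allow drift with only a second moment (Cutler et al., 2023). Madden et al. (2021) show that gradient descent with a standard constant step has a worst-case error of order $\kappa$ times the drift. They also prove a lower bound of order $\sqrt\kappa$, which needs infinite dimension and iterates in the span of past gradients. Our lower bounds hold in dimension one, for nonlinear update rules that use derivatives of every order.

**Second**, in control under communication constraints, mean-square stability is achieved with disturbance moments of order $2+\epsilon$ (Nair and Evans, 2004; Kostina et al., 2022). Paes Leme et al. (2021) track a bounded target by comparisons under average absolute loss, with logarithmic factors in their upper bound for arbitrary unknown speeds. We are not aware of an earlier necessary and sufficient moment condition for our problem.

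**Third**, several of our tools are classical. The search filters adapt unbounded search (Bentley and Yao, 1976) and zooming quantizers (Brockett and Liberzon, 2000). Carmon and Hinder (2022) use bisection on a logarithmic scale to tune step sizes. Local oracles and nested hard functions go back to Nemirovski and Yudin (1983). Here the nested functions hide the *order of magnitude* of a rare increment.

## 3 Illustration: A random walk with finite variance

For a random walk with unit-variance increments, the estimate $\theta_{t|t}=0$ ignores the data and has $\mathrm{MSE}_t=t$. A fixed number of evaluations may achieve little more.

**Proposition 1 (Failure under a random walk).** *Let $d=1$ and $\alpha>0$, and let $1=\epsilon_1\ge\epsilon_2\ge\cdots$ tend to zero. There are a postulated density with $\alpha$-strongly concave logarithm and a data-generating process (DGP) such that:*

1. *$\theta_t^\star$ is a random walk with i.i.d. symmetric increments of variance one, and $\nabla\ell_t(\theta_t^\star)=0$;*
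2. *for every $k$, every $k$-evaluation filter has $\mathrm{MSE}_t\ge t\epsilon_t/16$ for all $t\ge k$.*

On the same data, filter (1) has $\mathrm{RMSE}_t\le\gamma/\alpha$ at all times, by bound (2) below.

In the construction, the variance is spread evenly over very many orders of magnitude. After a jump, each evaluation reveals at most two binary digits of that order of magnitude on average. Until the filter has learned nearly all the digits, its error is typically as large as the jump.

## 4 Theory: Moment conditions and error bounds

### 4.1 Assumptions

Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and let $q>0$.

**Assumption 1 (Increments).** *For all $t$, $\mathrm E[\|\Delta_t\|^2\psi(\|\Delta_t\|/q)]\le q^2$.*

**Assumption 2 (Observation density).** *Each $\ell_t$ is continuously differentiable and either (a) $\alpha$-strongly concave with $\alpha>0$, or (b) $\alpha$-strongly concave and $\beta$-smooth, with $\kappa=\beta/\alpha<\infty$.*

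**Assumption 3 (Bounded information).** *Conditional on the past and on the current true parameter, $\|\nabla\ell_t(\theta_t^\star)\|^2$ has mean at most $\sigma^2$, almost surely.*

For $\psi\equiv1$, these are the assumptions of Donker van Heel et al. (2024) under misspecification. In particular, the increments may be dependent. Their bound (36), with an identity prediction step, gives for filter (1)
$$\mathrm{RMSE}_t\le(\sigma+\gamma q)/\alpha.\tag{2}$$
With our initialization this holds for every $t$; see Appendix F.

### 4.2 Error bounds

Define
$$S_{\rm ex}(\psi)=\sum_{n\ge1}\frac{n}{\psi(2^n)},\qquad S_{\rm ev}(\psi)=\sum_{n\ge1}\frac{n}{\psi(2^{2^n})}.$$

**Theorem 1 (Guarantees without smoothness).** *Consider densities and DGPs satisfying Assumptions 1, 2a and 3, and set $u=q+\sigma/\alpha$.*

*1) Let $d=1$. If $S_{\rm ex}(\psi)<\infty$, the doubling filter satisfies*
$$\sup_t\mathrm{RMSE}_t\le Cu\sqrt{1+S_{\rm ex}(\psi)}.$$
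*If $S_{\rm ex}(\psi)=\infty$, there is a density for which every explicit filter has $\limsup_t\mathrm{RMSE}_t=\infty$ under some DGP.*

*2) Let $d=1$. If $S_{\rm ev}(\psi)<\infty$, the fast filter satisfies*
$$\sup_t\mathrm{RMSE}_t\le Cu\sqrt{1+S_{\rm ev}(\psi)}.$$
*If $S_{\rm ev}(\psi)=\infty$, there are a density and a DGP under which $\limsup_t\mathrm{RMSE}_t=\infty$ for every $k$ and every $k$-evaluation filter.*

*3) Let $d\ge2$. For every $\psi$ and $k$, there are a density and a DGP with bounded increments under which every $k$-evaluation filter has $\liminf_t\mathrm{RMSE}_t/t>0$.*

To interpret the series, suppose the parameter starts moving at a high speed $v$. Locating $v$ takes about $\log\log v$ free evaluations. An explicit filter needs about $\log v$, because it pays for every overshoot. A delay of $n$ periods produces a squared error of order $n^2v^2$, and Assumption 1 allows this event a probability of order $1/(v^2\psi(v))$. Summing over dyadic delays gives the two series.

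**Corollary 1.1.** *Let $d=1$ and impose Assumptions 1, 2a and 3. For $\psi(x)=\log^b(e+x)$ with $b\ge0$, some explicit filter guarantees a bounded RMSE if and only if $b>2$. For $\psi(x)=(\log\log(e^e+x))^b$ and any $k$, some $k$-evaluation filter does so if and only if $b>2$.*

Smoothness therefore cannot be dropped for any explicit filter under the moment assumption of Donker van Heel et al. (2024). In the scalar case it can be dropped under moments of order $2+\epsilon$, provided the update may be nonlinear in the score.

We next return to second moments and keep $\beta$ finite. For fixed $\alpha,\beta,q,\sigma$, let
$$R_{\rm ex}=\sup_p\ \inf_{\text{explicit filters}}\ \sup_{\rm DGP}\ \limsup_{t\to\infty}\mathrm{RMSE}_t,$$
and define $R_k$ in the same way for $k$-evaluation filters.

**Theorem 2 (Dependence on the condition number).** *Let $d=1$, and impose Assumption 1 with $\psi\equiv1$ and Assumptions 2b and 3. For all $\kappa$ above a universal constant and all $k\ge1$,*
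$$cq\log\kappa\le R_{\rm ex}\le C\Big(q\log\kappa+\frac\sigma\alpha\sqrt{\log\kappa}\Big),$$
$$\frac q8\Big\lfloor\frac{\log_2\log_2\kappa}{12k}\Big\rfloor\le R_k\le C\Big(qD_k+\frac\sigma\alpha\sqrt{D_k}\Big),\qquad D_k=1+\frac{\log_2\log_2\kappa}{k}.$$
*The upper bounds are attained by filters that use only scores and the constants $\alpha,\beta$.*

Thus, of the order of $\log\log\kappa$ evaluations per period are necessary and sufficient for an error that stays bounded as $\kappa$ grows. The obstruction disappears if the number of evaluations may depend on the data.

**Proposition 2 (Solving to a tolerance).** *Let $d=1$, and impose Assumption 1 with $\psi\equiv1$ and Assumptions 2a and 3. Solve (1) in each period to within $\varepsilon>0$, by doubling an initial step $\varepsilon$ and then bisecting. Then*
$$\sup_t\mathrm{RMSE}_t\le B:=\frac{\sigma+\gamma q+(\alpha+\gamma)\varepsilon}{\alpha},$$
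*and the expected number of evaluations in each period is at most $C\log(2+(2B+q)/\varepsilon)$.*

## 5 Conclusion

The ISD guarantee combines second moments with the absence of smoothness. No filter restricted to a fixed number of evaluations can match this combination. For scalar parameters, we identified exactly how much integrability restores a guarantee. We also showed that the implicit guarantee is preserved when the solver stops at a tolerance instead of an iteration limit.

These are worst-case results. The scalar lower bounds use misspecified models and very rare increments, so they do not predict failure in a typical sample. The search filters are designed to attain the thresholds and make no attempt to average noise efficiently. We have not determined the threshold for randomized filters that evaluate at their previous estimate. By Theorem 1, it lies between the two found here.

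# Appendix

## A Construction of hard densities

Fix a symmetric $C^\infty$ probability density $\rho\le2$ supported on $[-1/2,1/2]$. *Rescaling* a function $f$ by $\lambda$ means replacing it with $\lambda^2f(\cdot/\lambda)$. This multiplies its minimizer by $\lambda$ and preserves its Hessian bounds.

**Lemma 1 (Embedding).** *Let $\{f_w\}$ be a countable family of $C^2$ functions on $\mathbb R^d$, partitioned into finite groups, with $\alpha I\preceq\nabla^2f_w\preceq\beta_wI$ and $\beta_w<\infty$. There is a density $p$ on the disjoint union of $\{w\}$ and $\mathbb R^d$ such that:*

- *$p(w|\theta)=c_w\exp(-f_w(\theta))$, with $c_w>0$ constant within groups;*
- *$\alpha I\preceq-\nabla^2\log p(y|\theta)\preceq3\alpha I$ for $y\in\mathbb R^d$.*

*Proof.* Each $\exp(-f_w)$ is bounded, as are its first two derivatives. For small enough $c_w$, the function $r=1-\sum_wc_w\exp(-f_w)$ is therefore $C^2$, with $r\ge1/2$ and $\|\nabla^2\log r\|\le\alpha$. For $y\in\mathbb R^d$, let $p(y|\theta)$ be $r(\theta)$ times the $\mathrm N(\theta,(2\alpha)^{-1}I)$ density. ∎

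In all lower bounds, the true parameter is an index $w$, and $y_t=w$ with conditional probability one. The Kullback–Leibler divergence is then $f_w(\theta)-\log c_w$. Hence $\theta_t^\star$ is the minimizer of $f_w$, and Assumption 3 holds for every $\sigma\ge0$. We can thus specify a DGP by saying which function is observed in each period.

**Lemma 2 (Nested family).** *Let $h\ge1$, let $z_1<\dots<z_{2^h}$ have gaps of at least $7$, and put $K=1+z_{2^h}-z_1$. Identify each index $a$ with the $h$ binary digits of $a-1$. Let $J_j(a)$ be the convex hull of the points whose indices share the first $j$ digits with $a$. There are $C^\infty$ functions $f_a$ such that:*

1. *$f_a$ is minimized at $z_a$, and $\alpha\le f_a''\le\alpha K^{h+2}$;*
2. *if $\operatorname{dist}(x,J_j(a))\ge3$, the first $j$ digits of $a$ determine $f_a$ near $x$.*

*Proof.* For $J=[l,r]$, let $Q_J(x)=\frac\alpha2(x-l+1)(x-r-1)$. Define
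$$F_a=\max_{0\le j\le h}K^{h-j}Q_{J_j(a)},\qquad f_a=F_a*\rho.\tag{3}$$
Maxima and convolution preserve $\alpha$-strong convexity. For $|x-z_a|\le1$ we have $Q_{J_j(a)}(x)\le Q_{J_h(a)}(x)\le0$. On that interval, therefore, $F_a(x)=\frac\alpha2((x-z_a)^2-1)$, and symmetry gives $f_a'(z_a)=0$.

Let $J'\subseteq J=[l,r]\subseteq J_0(a)$ and $x\ge r+2$. Then
$$0<Q_{J'}(x)\le\tfrac\alpha2(x-l+1)(x-r-1+K-1)\le KQ_J(x).$$
The case $x\le l-2$ is symmetric. At distance at least $2$ from $J_j(a)$, the terms in (3) beyond the $j$th can thus be omitted. This proves part 2.

In particular, $F_a=K^hQ_{J_0(a)}$ outside $[z_1-2,z_{2^h}+2]$. The positive measure $F_a''$ has mass $\alpha K^h(K+3)$ on this interval and density $\alpha K^h$ outside it. Since $\rho\le2$ and $K\ge8$, we get $f_a''\le2\alpha K^h(K+4)\le\alpha K^{h+2}$. ∎

Each nested family forms one group in Lemma 1, so the constant $c_w$ carries no information about $a$.

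**Lemma 3 (Information).** *Let $a$ be uniform on $\{1,\dots,2^h\}$. A possibly randomized algorithm makes at most $m$ adaptive evaluations of functions $f_a$ from Lemma 2. The point sets may differ between evaluations but do not depend on $a$. Then the algorithm guesses $a$ with probability at most $(2m+1)/h$. If $h\ge6m\ge6$, any real output $X$ satisfies*
$$\mathrm E\big[(X-4^a)^2/16^a\big]\ge1/8.\tag{4}$$

*Proof.* Condition on the algorithm's randomization. When it evaluates at $x$, reveal further digits of $a$ one at a time. Stop once the interval of the known digits is at distance at least $3$ from $x$, or all digits are known. By Lemma 2, the revealed digits determine the response. The unrevealed digits remain uniform.

The two intervals corresponding to the next digit are at least $7$ apart. Each new digit therefore stops the process with probability at least $1/2$. The total number $Z$ of revealed digits thus has $\mathrm EZ\le2m$. A guess is correct with probability at most $\mathrm E[2^{Z-h}]\le\mathrm E[Z+1]/h$.

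Finally, $|X-4^a|<4^a/2$ holds for at most one value of $a$. If $h\ge6m\ge6$, this event has probability at most $1/2$, which gives (4). ∎

## B Proof Proposition 1

Put $w_i=\epsilon_i-\epsilon_{i+1}$ and $h_i=6i^2$. Independently in each period, draw a label $i\ge1$, a sign $\chi$ and an index $a\in\{1,\dots,2^{h_i}\}$ with probability
$$\tfrac12w_i2^{-h_i}16^{-a},$$
and set $\Delta_t=\chi4^a$. With the remaining probability there is no jump. The increments are symmetric, with variance $\sum_iw_i=1$.

Before the first jump, the observed function is $\alpha\theta^2/2$. Afterwards, let $(i,\chi,a)$ be the jump with the highest label so far, taking the earliest in case of ties. Consider the nested family with points
$$(\theta_t^\star-\chi4^a)+\chi4^b,\qquad b=1,\dots,2^{h_i}.$$
The observed function is its member with $b=a$, where the indexing is reversed if $\chi=-1$. The term in parentheses is the sum of the other increments. Only countably many families occur, so Lemma 1 applies.

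Fix $t\ge k$ and $\tau\le t$. Let $B_\tau$ be the event that no period in $\{1,\dots,t\}\setminus\{\tau\}$ has a label of at least $t$. Then $\Pr(B_\tau)\ge1-t2^{-6t^2}\ge1/2$.

Fix draws for these other periods that lie in $B_\tau$, and suppose that period $\tau$ has label $i\ge t$ and sign $\chi$. Observations before $\tau$ do not depend on its index $a$. Those in periods $\tau,\dots,t$ have index $a$, in families whose points do not depend on $a$. The filter evaluates them at most $kt\le h_i/6$ times. By (4),
$$\sum_a2^{-h_i}16^{-a}\,\mathrm E\big[(\theta_{t|t}-\theta_t^\star)^2\mid i,\chi,a,\text{other draws}\big]\ge\tfrac18.$$
The event that $B_\tau$ occurs and period $\tau$ has label $i$ therefore contributes at least $w_i/16$ to $\mathrm{MSE}_t$. These events are disjoint for $\tau\le t\le i$. Summing gives $\mathrm{MSE}_t\ge t\sum_{i\ge t}w_i/16=t\epsilon_t/16$. ∎

## C Proof Theorem 1: Lower bounds

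The constructions work for every $\alpha$, so we may change units and take $q=1$.

### C.1 Episodes and stages

Write $n'=\lceil n/2\rceil$. In an *episode* with start $\tau$, length $n$, speed $v$ and unit $\lambda$, the *quiet* function $\alpha\theta^2/2$ is observed through period $\tau$. Afterwards,
$$\theta^\star_{\tau+j}=\lambda v\min(j,n'),\qquad j\ge1.$$
*Stage* $s\ge1$ consists of finitely many episodes with unit $\lambda=2^s$ and a common target date $t=\tau+n$. The periods $(\tau,t]$ used by different stages are disjoint. The episodes of a stage receive probabilities $\pi$ satisfying
$$\sum\pi\le2\lambda^{-2},\qquad\sum_{\text{episodes of length }n}\pi\,(\lambda v)^2\psi(\lambda v)\le\frac1n\quad\text{for each }n.\tag{5}$$

The probabilities over all stages sum to at most $2/3$. The DGP draws a single episode accordingly, and stays quiet forever with the remaining probability.

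An episode of length $n$ moves in period $t-j$ only if $j+1\le n\le2j+1$. Since $\sum_{n=j+1}^{2j+1}1/n\le1$, condition (5) implies Assumption 1.

### C.2 Explicit filters

Fix an explicit filter, a unit $\lambda$, an integer $N\ge1$ and an earliest start $T$. We construct a stage with target date $t<T+2N$ for which
$$\mathrm E(\theta_{t-1|t-1}-\theta_t^\star)^2\ge c\sum_{a=1}^N\frac a{\psi(3\lambda2^a)}.\tag{6}$$

*Step 1: The functions.* Put $U=3N2^N$ and $H=(\cdot)_+*\rho$. For $z=0,\dots,U$, let
$$g_z(x)=\tfrac\alpha2(x-U)^2+\alpha(U-z)H(x-z+1).$$
Then $\alpha\le g_z''\le\alpha(1+2U)$. The minimizer is $z$, because $g_z'(x)=\alpha(x-z)$ for $x\ge z-1/2$. Moreover, $g_z=g_U$ near every $x\le z-2$.

These functions, rescaled by $\lambda$, form one group. During an episode, the member with $z=v\min(j,n')$ is observed. Including the groups for all $\lambda=2^s$ and all $N$ in Lemma 1 gives a density that does not depend on the filter.

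*Step 2: Staying ahead of the filter.* Fix $\tau$. Run the filter on quiet observations through period $\tau$ and on the rescaled $g_U$ afterwards. Let $\lambda X_n$ be its evaluation point in period $\tau+n$, and define
$$Y_0=1,\qquad Y_n=\max\{2Y_{n-1},\lceil2(X_n+2)/n\rceil\},\qquad r_n=Y_n/Y_{n-1}.$$
Call $n$ *admissible* if $Y_{n-1}<2^N$. This implies $n\le N$.

For admissible $n$, consider the episodes with $v\in\{Y_{n-1},3Y_{n-1}\}$. Both have $vn'\le U$. For $j<n$,
$$v\min(j,n')\ge jY_j/2\ge X_j+2.$$
By induction, the filter receives the same responses as under $g_U$ in periods $\tau+1,\dots,\tau+n-1$. Its evaluation point in period $\tau+n$ is therefore $\lambda X_n$.

One of the two speeds, which we call $v(\tau,n)$, satisfies
$$|X_n-vn'|\ge vnr_n/96.\tag{7}$$
Indeed, the two values of $vn'$ differ by $2Y_{n-1}n'$, so one of them is at distance at least $Y_{n-1}n'\ge vn/6$ from $X_n$. This proves (7) if $r_n\le16$. If $r_n>16$, then $Y_n\le2X_n/n+5$. Taking $v=Y_{n-1}$ gives $X_n-vn'\ge vn(r_n-7)/2\ge vnr_n/4$.

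*Step 3: Delay against overshoot.* For $1\le a\le N$, the indices with $Y_{n-1}<2^a$ form a set $\{1,\dots,L\}$ with $L\ge1$, and $r_1\cdots r_L\ge2^a$. The arithmetic–geometric mean inequality, together with $L!\ge(L/3)^L$ and $2^x\ge x$, gives
$$\sum_{n=1}^Lnr_n^2\ge L(L!)^{1/L}4^{a/L}\ge a^2/3.\tag{8}$$
Put $\omega_a=1/\psi(3\lambda2^a)$ for $a\le N$, and $\omega_{N+1}=0$. For admissible $n$, let $\Gamma(\tau,n)=nr_n^2/\psi(\lambda v(\tau,n))$. By monotonicity of $\psi$,
$$\frac1{\psi(\lambda v(\tau,n))}\ge\sum_{a=1}^N(\omega_a-\omega_{a+1})\mathbf 1\{Y_{n-1}<2^a\}.$$
Combining this with (8) and summing by parts,
$$\sum_{n\text{ admissible}}\Gamma(\tau,n)\ge\frac13\sum_{a=1}^Na^2(\omega_a-\omega_{a+1})\ge\frac13\sum_{a=1}^Na\omega_a.$$

*Step 4: A common target date.* Sum the last inequality over $\tau=T,\dots,T+N-1$. The date $\tau+n$ takes fewer than $2N$ values. For some $t$, the admissible pairs with $\tau+n=t$ thus satisfy $\sum\Gamma(\tau,n)\ge\frac16\sum_aa\omega_a$.

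Give each such pair the speed $v=v(\tau,n)$ and the probability $\pi=1/(n\lambda^2v^2\psi(\lambda v))$. Since $v\ge2^{n-1}$, condition (5) holds. By (7), this episode contributes at least $\Gamma(\tau,n)/96^2$ to the left side of (6). This proves (6).

If $S_{\rm ex}(\psi)=\infty$, the sum in (6) diverges as $N\to\infty$ for each $\lambda=2^s$. Choose the stages successively so that the right side of (6) exceeds $s$ in stage $s$. By Minkowski's inequality, $\mathrm{RMSE}_{t-1}\ge\sqrt s-1$ at its target date $t$. This proves the lower bound in part 1.

### C.3 Filters with $k$ evaluations

Fix $\lambda$, $N$, $k$ and a target date $t$. For $n\le N$, put $h_n=6kn$ and $\Psi_n=\psi(\lambda4^{2^{h_n}})$. For each $a\le2^{h_n}$, include the episode with length $n$, speed $4^a$ and probability
$$\pi_{n,a}=\big(n2^{h_n}\lambda^216^a\Psi_n\big)^{-1}.$$
These probabilities satisfy (5). In period $\tau+j$, the observed function is $f_a$ from the nested family with points $4^b\min(j,n')$, $b\le2^{h_n}$, rescaled by $\lambda$.

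By date $t$, the filter has evaluated these functions at most $kn=h_n/6$ times. Apply (4) to $X=\theta_{t|t}/(\lambda n')$, separately for each $n$. This gives
$$\mathrm{MSE}_t\ge\sum_{n=1}^N\frac{(n')^2}{8n\Psi_n}\ge\frac1{32}\sum_{n=1}^N\frac n{\Psi_n}.\tag{9}$$

In stage $s$, take $k=s$, so that $\Psi_n\le\psi(2^{2^{8sn}})$. If $S_{\rm ev}(\psi)=\infty$, then $\sum_nn/\psi(2^{2^{8sn}})=\infty$ by monotonicity of $\psi$. Choose $N$ so that (9) exceeds $s$. Any filter with a fixed number of evaluations is covered by all sufficiently late stages. This proves the lower bound in part 2.

### C.4 Higher dimensions

It suffices to take $d=2$, since further coordinates can enter through $\alpha\theta_j^2/2$. Put $h_t=2^{t+1}k(2k+1)$. Draw a uniform sign $\chi$ and independent uniform indices $a_t\le2^{h_t}$. We arrange that
$$\theta_t^\star=(a_t2^{-h_t},\chi t).$$
The increments have norm at most $\sqrt2$. A final rescaling by a small constant then gives Assumption 1 for any $\psi$.

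Fix $t$, and let $F_a$ be as in (3) for the points $7a$, $a\le2^{h_t}$. Put $z=(7a,7\cdot2^{h_t}\chi t)$ and $R=1+\max_{a,\chi}\|z\|$. Define the $\alpha$-strongly convex function
$$G_{a,\chi}(x)=\max\Big\{6R^2F_a(x_1)+\alpha\|x\|^2,\ \ \tfrac\alpha2\|x-z\|^2-\alpha R^2\Big\}.$$
It has three properties.

- If $|x_1-7a|\ge1$, then $F_a(x_1)\ge0$, and the first term attains the maximum.
- On the unit square centered at $z$, we have $F_a\le-3\alpha/8$ and $\|x\|\le R$, and the second term attains the maximum.
- Since $F_a\ge-\alpha/2$, the first term attains the maximum outside a bounded set.

The convolution of $G_{a,\chi}$ with $\rho\otimes\rho$ therefore has minimizer $z$ and a bounded Hessian. Near any $x$ with $|x_1-7a|\ge2$, it equals $6R^2f_a(x_1)+\alpha\|x\|^2$ plus a constant that depends on neither $a$ nor $\chi$. These convolutions, rescaled by $1/(7\cdot2^{h_t})$, form the group for period $t$.

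Now run the filter on the functions that use this sign-free expression everywhere. By Lemma 3, a given evaluation in period $t$ has $|x_1-7a_t|<2$, in unscaled coordinates, with probability at most $(2k+1)/h_t$. These bounds sum to $1/2$ over all evaluations.

Hence no such evaluation ever occurs on an event that has probability at least $1/2$ and is independent of $\chi$. On that event, the actual run coincides with the sign-free run. Averaging over $\chi$ gives $\mathrm{MSE}_t\ge t^2/2$, which proves part 3. ∎

## D Proof Theorem 1: Upper bounds

Let $\Lambda(n)=2^n$ for the doubling filter and $\Lambda(n)=2^{2^n}$ for the fast filter. Write $S=\sum_nn/\psi(\Lambda(n))$. Change units so that $u=1$. Then $\sigma/\alpha\le1$ and $\mathrm E[\Delta_t^2\psi(|\Delta_t|)]\le1$. We may replace $\psi(x)$ by $\min\{\psi(x),1+x\}$, which increases $S$ by at most $2$.

*Step 1: The noise.* Let $z_t$ maximize $\ell_t$. The score at $x$ has the sign of $z_t-x$, and $|z_t-\theta^\star_t|\le|\ell_t'(\theta^\star_t)|/\alpha$. Let $\zeta_r$ and $\eta_r$ be the medians of $z_t$ and of $|z_t-\theta_t^\star|$ in round $r$, with $\zeta_0=\eta_0=0$. A round at $x$ returns the sign of $\zeta_r-x$, and
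$$|\zeta_r-\theta_t^\star|\le\eta_r+|\Delta_{3r-2}|+|\Delta_{3r-1}|+|\Delta_{3r}|,\qquad3r-3\le t\le3r.\tag{10}$$
The event $\eta_r>x$ requires two of the three errors to exceed $x$. Applying Chebyshev's inequality conditionally twice, under Assumption 3, gives $\Pr(\eta_r>x)\le3x^{-4}$. Hence $\mathrm E[\eta_r^2\psi(\eta_r)]\le C$.

Fix $t$ and put $r=\lceil(t+1)/3\rceil$. Let $A(j)$ be the sum of $|\zeta_s-\zeta_{s-1}|$ over $\max(0,r-j)<s\le r$. By (10), $A(j)$ is at most a sum of $8j$ nonnegative variables $X_i$ with $\mathrm E[X_i^2\psi(X_i)]\le C$. If this sum is at least $x$, the terms below $x/(16j)$ make up at most half of it. Minkowski's inequality applied to the other terms yields
$$\mathrm E\big[A(j)^2\mathbf 1\{A(j)\ge x\}\big]\le\frac{Cj^2}{\psi(x/(16j))}.\tag{11}$$

*Step 2: One search.* Replace $\zeta_s$ by $\zeta_r$ for all $s>r$. This leaves $\theta_{t|t}$ unchanged and ensures that every search ends. Let search $i\ge0$ have center $m_i$ and occupy rounds $\tau_i+1,\dots,\tau_{i+1}$. Put $E_i=|\zeta_{\tau_i}-m_i|$, so that $E_0=0$. Let $V_i$ be the range of $\zeta_s$ over $\tau_i\le s\le\tau_{i+1}$. We claim that
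$$E_{i+1}\le E_i/2+V_i+1.\tag{12}$$

Write $w=\chi(\zeta_{\tau_{i+1}}-m_i)$, so that $|w|\le E_i+V_i$. If the search ends with $a=0$, then $-V_i\le w\le1+V_i$ and (12) holds. Otherwise, let $b=2^{a-1}$ be the step taken. The successful and failed tests give $b-V_i\le w\le2b+V_i$. Therefore
$$-V_i\le w-b\le(w+V_i)/2\le E_i/2+V_i.\tag{13}$$
Since $E_{i+1}=|w-b|$, this proves (12).

For $W_i=2+E_i+V_i$, it follows that
$$W_{i+1}\le W_i/2+V_i+V_{i+1}+2.\tag{14}$$
Every successful test in search $i$ has $2^a\le W_i$. The search thus lasts at most $CL(W_i)$ rounds, where $L(x)=\min\{n\ge1:\Lambda(n)\ge x\}$. Also, the doubling filter evaluates only within $2W_i$ of $m_i$.

Let search $N$ contain round $r$. Both filters then satisfy $|\theta_{t|t}-\zeta_r|\le3W_N$. By (10), it remains to show that $\mathrm EW_N^2\le C(1+S)$.

*Step 3: The dominant earlier search.* Let $l\in\{0,\dots,N\}$ maximize $(3/4)^lW_{N-l}$, and put $W=W_{N-l}$. Then $W_N\le(3/4)^lW$, and $W_i\le4W/3$ for $\max(0,N-l-1)\le i\le N$.

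If $l<N$, inequality (14) gives $W\le6+3(V_{N-l-1}+V_{N-l})$. If $l=N$, then $W=2+V_0$. The searches from $\max(0,N-l-1)$ to $N$ last at most $C_0(l+2)L(W)$ rounds in total, for a universal integer $C_0$. In both cases,
$$W\le6+3A\big(C_0(l+2)L(W)\big).$$
Let $n$ be the power of two with $n\le L(W)<2n$, and put $j=2C_0(l+2)n$. If $W>12$, then $\Lambda(n-1)\le W\le6A(j)$. Summing over the possible values of $l$ and $n$ and applying (11),
$$\mathrm EW_N^2\le144+C\sum_{l\ge0}\Big(\frac34\Big)^{2l}(l+2)^2\sum_{n=1,2,4,\dots}\frac{n^2}{\psi\big(\Lambda(n-1)/(192C_0(l+2)n)\big)}.$$

For $n\ge C(l+2)$ with $C$ large enough, the argument of $\psi$ is at least $\Lambda(n/2)$. Comparison with the terms of $S$ whose indices lie in $(n/4,n/2]$ shows that these $n$ contribute at most $CS$ to the inner sum. The other $n$ contribute at most $C(l+2)^2$, because $\psi\ge1$. The sum over $l$ converges, so $\mathrm EW_N^2\le C(1+S)$. ∎

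Corollary 1.1 follows because, for the stated functions $\psi$, the relevant series has terms of order $n^{1-b}$.

## E Proof Theorem 2

*Lower bounds.* Take $q=1$ and $\psi\equiv1$ in Appendix C. Use the same $N$ in every stage, and include only the corresponding groups in Lemma 1.

For explicit filters, let $N$ be the largest integer with $1+6N2^N\le\kappa$. Assumption 2b then holds. By (6), $\limsup_t\mathrm{RMSE}_t\ge cN-1$, which is at least $c\log\kappa$ for large $\kappa$.

For $k$-evaluation filters, use the given $k$ in every stage and put $N=\lfloor\log_2\log_2\kappa/(12k)\rfloor$. We may assume $N\ge1$. With $h=6kN\ge6$, all nested families have depth at most $h$ and $K\le1+N4^{2^h}\le2^{2^{h+2}}$. Hence $K^{h+2}\le2^{2^{2h}}\le\kappa$, and Assumption 2b holds. By (9), $\mathrm{MSE}_t\ge N^2/64$ at every target date.

*Upper bounds.* Modify the search so that each test is a single evaluation. First evaluate the score $g$ at the center $m$, and keep the center if $g=0$. Otherwise set $\chi=\operatorname{sign}g$ and use the unit $u=|g|/\beta$ for this search. By Assumption 2b, the current maximizer $z_t$ satisfies
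$$u\le\chi(z_t-m)\le\kappa u.$$
In that period, test $0$ would thus succeed and test $\bar a=\lceil\log_2\kappa\rceil+1$ would fail. Record these outcomes without evaluating.

The explicit filter finds an adjacent success and failure by testing $a=1,2,\dots$ in order. The $k$-evaluation filter uses bisection, with $k$ evaluations per period. Each then moves the center to the successful point. Pad every search with evaluations at its center so that it lasts exactly $D$ periods. Here $D=\bar a$ for the explicit filter and $D=\lceil(1+\lceil\log_2\bar a\rceil)/k\rceil$ for the other.

Put $z_0=0$ and $E_i=|z_{iD}-m_i|$, and let $V_i$ be the range of $z_t$ over $iD\le t\le(i+1)D$. The argument for (13) gives $E_{i+1}\le E_i/2+V_i$, which also holds if $g=0$. Moreover,
$$\sqrt{\mathrm EV_i^2}\le Dq+2\sqrt{D+1}\,\sigma/\alpha.$$
By Minkowski's inequality, $\sqrt{\mathrm EE_i^2}$ is at most twice this bound. For $iD\le t<(i+1)D$, the reported value lies within $3(E_i+V_i)$ of $z_t$. Hence $\mathrm{RMSE}_t\le C(Dq+\sqrt D\,\sigma/\alpha)$, which gives both upper bounds. ∎

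## F Proof Proposition 2

Let $x_t$ be the exact solution of (1), i.e. the root of $\varphi_t(x)=\nabla\ell_t(x)-\gamma(x-\theta_{t-1|t-1})$. This is the gradient of an $(\alpha+\gamma)$-strongly concave function, so $\|x_t-\theta_t^\star\|\le\|\varphi_t(\theta_t^\star)\|/(\alpha+\gamma)$. Since $\|\theta_{t|t}-x_t\|\le\varepsilon$, Minkowski's inequality gives
$$\mathrm{RMSE}_t\le\frac{\sigma+\gamma q+\gamma\,\mathrm{RMSE}_{t-1}}{\alpha+\gamma}+\varepsilon.$$
Induction yields $\mathrm{RMSE}_t\le B$. The case $\varepsilon=0$ is (2).

For $d=1$, the sign of $\varphi_t(x)$ is that of $x_t-x$. Doubling and bisection therefore use at most $C\log(2+|x_t-\theta_{t-1|t-1}|/\varepsilon)$ evaluations. The bounds above give $\mathrm E|x_t-\theta_{t-1|t-1}|\le2B+q$, and Jensen's inequality completes the proof. ∎
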